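# Coreset for Line-Sets Clustering: a Counterexample, and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In line-sets clustering we are given $n$ sets of $m$ lines in $\mathbb{R}^d$, and each set pays for the distance from its closest line to the closest of $k$ centers. An *$\varepsilon$-coreset* is a weighted subfamily that preserves the total payment within $1\pm\varepsilon$, for all centers simultaneously. The main theorem of Lotan, Sanches Shayda and Feldman (NeurIPS 2022) asserts that every input has such a coreset of size $O(\log^2 n)$ when the other parameters are fixed.

**That theorem cannot be proved at full strength, because it is false.** We give $n$ pairs of lines in the plane for which every coreset contains all $n$ pairs, already for $k=1$. The example extends to all $m,d\ge2$ and $k\ge1$.

We then give a short proof of a corrected theorem. For $m=1$ the claimed size holds for every input, and its dependence on $k$ drops from $(2k)^{O(k)}$ to $O(k^22^k)$. For general $m$ it holds once the factor $(2k)^{O(mk)}$ is replaced by $(2k\Lambda)^{O(mk)}$, where $\Lambda$ counts the dyadic scales of the angles between input lines. A polynomial dependence on $\Lambda$ is necessary. The proofs use one geometric lemma, standard tail bounds, and a count of sign patterns.

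## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from $n$ given points. It has been extended to inputs whose items are finite point sets [11] or lines [13]. Lotan, Sanches Shayda and Feldman [12] combined the two extensions.

**Line-sets clustering.** An *$(n,m)$-set* is a family $\mathcal L$ of $n\ge2$ sets, each of $m$ lines in $\mathbb R^d$. A *query* is a nonempty set $C$ of at most $k$ points. Its cost is $\sum_{L\in\mathcal L}\tilde D(L,C)$, where
$$\operatorname{dist}(L,C):=\min_{\ell\in L,\,c\in C}\operatorname{dist}(\ell,c),\qquad \tilde D(L,C):=\operatorname{lip}(\operatorname{dist}(L,C)).$$
The choices $\operatorname{lip}(x)=x$ and $\operatorname{lip}(x)=x^2$ give $k$-median and $k$-means; see Definition 2.1.

### 1.1 Motivation

Two applications are proposed in [12], and the corrected theorem covers both.

**Handling missing data.** A record that lacks one continuous entry and one discrete entry is a set of axis-parallel lines. Here $\Lambda\le2$, so the correction costs nothing asymptotically.

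**Computer vision.** The candidate pixels for a feature in an image define a set of lines through the camera. If their directions are integer vectors of $O(\log n)$ bits, then $\Lambda=O(\log n)$ and the coreset remains polylogarithmic.

### 1.2 Generalizations and computation models

We count real arithmetic operations, comparisons, square roots and rounded logarithms at unit cost. Constants in $O(\cdot)$ may depend on the exponent $r$ of Definition 2.1.

**Definition 1.1** (Coreset). *Let $\varepsilon\in(0,1)$. A subfamily $\mathcal S\subseteq\mathcal L$ with weights $v:\mathcal S\to[0,\infty)$ is an $\varepsilon$-coreset if every query $C$ satisfies*
$$\Big|\sum_{L\in\mathcal S}v(L)\tilde D(L,C)-\sum_{L\in\mathcal L}\tilde D(L,C)\Big|\le\varepsilon\sum_{L\in\mathcal L}\tilde D(L,C).$$

Theorem 4.1 of [12] claims that, for every $(n,m)$-set, an $\varepsilon$-coreset of size
$$\Big(\frac{m^{1.5}d\log n}{\varepsilon}\Big)^2(2k)^{O(mk)}+\log_2\frac1\delta \tag{1}$$
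can be found with probability $1-\delta$ in time $n\log(n)(2k)^{O(mk)}$.

### 1.3 Related work

For single lines, Marom and Feldman [13] state a coreset of size $dk^{O(k)}\log(n)/\varepsilon^2$. The existence of small coresets for $m=1$ is therefore known. Our bound is smaller in $k$ and has one more factor of $\log n$. For $m\ge2$ we know of no earlier counterexample or correction to [12].

The closest precedent is in projective clustering. Covering points by $k$ cylinders admits small coresets [1], but Har-Peled [10] showed that covering by two slabs in $\mathbb R^3$ does not. Edwards and Varadarajan [6] restored polylogarithmic size for points on a bounded grid. Our negative and positive results follow the same pattern. Exponentially spaced inputs also give the $\Omega(\log n)$ sensitivity bound of [15].

Varadarajan and Xiao [14] showed how coresets for the maximum distance yield coresets for the sum, and [3] applied this to missing values. Section 4 is a variant of their reduction. It uses random blocks, analyzed in the manner of Clarkson and Shor [4], and repeated halving as in [5]. Our isolated sets are an approximate analogue of the non-redundant constraints used for sparsification in [2].

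### 1.4 Main contributions

($i$) A counterexample to (1) for all $m,d\ge2$ and $k\ge1$; see Theorem 3.1.

($ii$) A coreset of size $O(k^22^kd\,\varepsilon^{-2}\log^2n)$ for every input with $m=1$; see Theorem 4.2.

($iii$) A coreset of size $(2k\Lambda)^{O(mk)}d\,\varepsilon^{-2}\log^2n$ for every $m$, with no assumption on the positions of the lines; see Theorem 4.2.

($iv$) A new proof of the coreset for colored point sets, Theorem 4.2 of [12]. Its original proof relies on a lemma that we refute.

**Dependencies on input parameters.** The sizes above are for $\delta\ge1/n$. For smaller $\delta$, our term $\log(1/\delta)$ is multiplied by other factors. The same happens in the proof in [12, Eq. (7)], and we do not claim the purely additive form in (1). Our running time has $nd\log(n/\delta)$ in place of $n\log n$.

### 1.5 Technique: from line-sets to filters

The argument of [12] passes through robust medians, set projections, and weighted colored centers on spheres. Ours has three steps and uses none of these.

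**Proxy.** Two lines that pass near an unknown center determine a known point that can stand in for it.

**Filter.** Using proxies, we select a bounded number of sets from any family. The selection includes every set that some query makes much farther than all the others.

**Sampling.** A set that is usually filtered out of a small random block cannot be among the few farthest sets for any query. It can therefore be sampled with low probability.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and fix $\alpha:=41$.

**Definition 2.1** (Pseudo-distance). *The function $\operatorname{lip}:[0,\infty)\to[0,\infty)$ is non-decreasing, and for a constant $r>0$ it satisfies $\operatorname{lip}(zx)\le z^r\operatorname{lip}(x)$ for all $x\ge0$ and $z\ge1$.*

This includes every function allowed in [12].

For lines $a,b$, let $\sigma(a,b)$ be the sine of the angle between their directions. It equals the distance from a unit vector $u_a$ along $a$ to the span of a unit vector $u_b$ along $b$. Writing $u_a=\lambda u_b+w$ with $|\lambda|\le1$ and $\|w\|=\sigma(a,b)$ shows that $\sigma(a,\ell)\le\sigma(a,b)+\sigma(b,\ell)$.

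**Definition 2.2** (Angular scales). *Let $\operatorname{sc}(a,b):=\lceil\log_2\sigma(a,b)\rceil$, which is $-\infty$ for parallel lines. The family $\mathcal L$ has at most $\Lambda$ scales if, for every input line $a$, the quantity $\operatorname{sc}(a,\ell)$ takes at most $\Lambda$ values over the input lines $\ell$.*

If all non-parallel input lines satisfy $\sigma\ge\theta$, we may take $\Lambda=2+\lfloor\log_2(1/\theta)\rfloor$. For axis-parallel lines, $\theta=1$. For integer direction vectors in $[-U,U]^d$ we may take $\theta=1/(dU^2)$, because $\|u\|^2\|w\|^2\sigma^2=\|u\|^2\|w\|^2-\langle u,w\rangle^2$ is an integer.

Let $q(a,b)$ be a point of $a$ that is closest to $b$, chosen arbitrarily if the lines are parallel. These points serve as candidate centers in [13, Lemmas 15–16]. The following lemma is a two-sided form of that idea.

**Lemma 2.3** (Proxy). *Suppose that the lines $a,b$ pass within distance $R$ of a point $c$. Then every line $\ell$ with $\sigma(a,\ell)\le2\sigma(a,b)$ satisfies*
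$$|\operatorname{dist}(\ell,c)-\operatorname{dist}(\ell,q(a,b))|\le5R.$$

The lemmas are proved in the appendices.

## 3 Sensitivity

The *sensitivity* of an input set is the largest share of the cost that it can pay under any query. We first show that all sets can have constant sensitivity at once.

### 3.1 Counterexample

**Theorem 3.1.** *Let $\operatorname{lip}(x)=x^r$ with $r>0$. For all $n,m,d\ge2$, $k\ge1$ and $\varepsilon\in(0,1)$, there is an $(n,m)$-set in $\mathbb R^d$, with at most $n+1$ scales, whose every $\varepsilon$-coreset contains all $n$ sets.*

*Proof.* First let $m=d=2$ and $k=1$. Put $\beta:=(1-\varepsilon)/10$ and $B:=\beta^{-1/r}>1$. For $i\in[n]$, let $L_i$ consist of

- the horizontal line $y=B^{-i}$, and
- a line through the origin whose angle with the $x$-axis has sine $B^{i-n}$.

For $j\in[n]$, let $c_j:=(B^{n-2j},0)$. Then
$$\operatorname{dist}(L_i,\{c_j\})=\min\{B^{-i},\,B^{i-2j}\}=B^{-j}\,B^{-|i-j|}.$$
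Divide all costs for the query $\{c_j\}$ by $B^{-jr}$. Then $L_i$ pays $\beta^{|i-j|}$. Thus $L_j$ pays $1$, and the other sets together pay at most $2\beta/(1-\beta)<(1-\varepsilon)/4$. In particular, the total lies in $[1,2]$.

Let $(\mathcal S,v)$ be an $\varepsilon$-coreset. For each $L_i\in\mathcal S$, the query $\{c_i\}$ gives $v(L_i)\le2(1+\varepsilon)<4$. If some $L_j$ were missing from $\mathcal S$, the weighted cost of $\{c_j\}$ would be less than $1-\varepsilon$. Its true cost is at least $1$, a contradiction.

For $m>2$, add the lines $y=1,\dots,y=m-2$ to every set. For $k>1$, add to each query $k-1$ points at distance at least $1$ from all input lines. For $d>2$, embed the plane in $\mathbb R^d$. The distances computed above are less than $1$, so they do not change. Only $n+1$ directions occur, which bounds the number of scales. $\square$

For $\delta=1/2$ and large $n$, this contradicts (1). It also shows that a worst-case bound that is polylogarithmic in $n$ must be at least polynomial in $\Lambda$.

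**Where the earlier proof fails.** Lemma 3.3 of [12] asserts that, for weighted colored centers, $\Theta(n)$ of the input tuples have sensitivity $O(1/n)$. Take the pairs $(3^i,3^{-i})$, $i\in[n]$, on the real line, with $r=1$. Place two centers at $0$, one of the first color with weight $3^{-j}$, and one of the second color with weight $3^j$. Pair $i$ pays $3^{-|i-j|}$, so every pair has sensitivity above $1/2$, and the lemma is false. One gap in its proof is inequality (21). It compares the robust-median cost of a pruned subfamily with the cost of sets that may have been pruned away.

### 3.2 Lines

The positive results rest on the following notion.

**Definition 3.2** (Filter). *A set $L\in X\subseteq\mathcal L$ is* isolated *in $X$ if some query $C$ satisfies*
$$\operatorname{dist}(L,C)>\alpha\operatorname{dist}(L',C)\quad\text{for all }L'\in X\setminus\{L\}.$$
*An* $N$-filter *is an algorithm that, given a nonempty $X\subseteq\mathcal L$, returns at most $N$ members of $X$, including all the isolated ones. It must run in $dN^{O(1)}$ time when $|X|\le8N$.*

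**Overview of Algorithm 1.** Here $m=1$. The algorithm finds $2^k+1$ lines that nearly meet, and halves them $k+1$ times according to their directions. A line that survives all the halvings is not isolated, and is deleted. Applying the pigeonhole principle to $k+1$ nested rounds is an idea from [7], also used in [12].

> **Algorithm 1:** LINES-FILTER$(X)$
>
> **Input:** A set $X$ of lines. **Output:** A subset of $X$.
>
> While $|X|>k2^k+1$, do the following. Then return $X$.
>
> 1. Among the points $q(a,b)$ with $a,b\in X$, choose $p$ to minimize the distance $\rho$ to its $(2^k+1)$-th nearest line of $X$. Let $Y_0$ be its $2^k+1$ nearest lines.
> 2. For $i=0,\dots,k$:
>    - Choose distinct $x,x'\in Y_i$ that maximize $\Delta_i:=\sigma(x,x')$.
>    - For $z\in\{x,x'\}$, let $Y(z):=\{y\in Y_i\setminus\{z\}:\sigma(z,y)\ge\Delta_i/2\}$.
>    - Let $x_i\in\{x,x'\}$ maximize $|Y(x_i)|$, and put $Y_{i+1}:=Y(x_i)$.
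> 3. Delete one line $\ell\in Y_{k+1}$ from $X$.

**Lemma 3.3.** *For $m=1$, Algorithm 1 is a $(k2^k+1)$-filter.*

### 3.3 Line-sets

**Overview of Algorithm 2.** This is Gonzalez's farthest-first rule [9], with distances measured to proxies. After picking a set, the algorithm branches on which center serves it and through which line. That line becomes part of a better proxy for the center. Splitting the family by scales, in the spirit of [6], keeps the recursion shallow.

> **Algorithm 2:** LS-FILTER$(X,A)$
>
> **Input:** A nonempty $X\subseteq\mathcal L$, and a partial map $A:j\mapsto(a_j,b_j)$ from $[k]$ to pairs of input lines. **Output:** All sets picked in this call and its descendants.
>
> 1. Call $(j,\ell)$ *resolved* if $A(j)$ is defined and $\operatorname{sc}(a_j,\ell)\le\operatorname{sc}(a_j,b_j)$.
> 2. For $L\in X$, let $e(L)$ be the minimum of $\operatorname{dist}(\ell,q(a_j,b_j))$ over resolved $(j,\ell)\in[k]\times L$, or $\infty$ if there is no such pair.
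> 3. Pick $L^*\in X$ that maximizes $e$.
> 4. For every unresolved $(j,\ell)\in[k]\times L^*$, using a separate copy of $A$:
>    - *Open.* If $A(j)$ is undefined, partition the sets $L\in X$ by their *profile* $\{\operatorname{sc}(\ell,\ell'):\ell'\in L\}$. Recurse on each part with $A(j):=(\ell,\ell)$.
>    - *Update.* Otherwise, recurse on $X$ with $A(j):=(a_j,\ell)$.

**Lemma 3.4.** *If $\mathcal L$ has at most $\Lambda$ scales, then* LS-FILTER$(\cdot,\emptyset)$ *is a $(4k\Lambda)^{2mk}$-filter.*

### 3.4 Colored sets

In colored-sets clustering, an input item is a tuple $P=(p_1,\dots,p_m)$ of points in $\mathbb R^d$. A query $C$ consists of at most $k$ pairs $(c,t)\in\mathbb R^d\times[m]$, and $\operatorname{dist}(P,C):=\min_{(c,t)\in C}\|p_t-c\|$. The centers carry no weights. Definitions 1.1 and 3.2 apply unchanged.

**Lemma 3.5.** *Colored-sets clustering has a $((k+1)m^k)$-filter.*

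## 4 From Sensitivity to Coreset

**Overview of Algorithm 3.** In each round, random blocks vote for their members through the filter. Sets with few votes leave with a score $s(L)$, and with high probability $\alpha^rs(L)$ bounds their sensitivity. At most half of the sets continue to the next round. The scores are then used for sampling.

> **Algorithm 3:** CORESET$(\mathcal L,\varepsilon,\delta)$
>
> **Input:** $\mathcal L$, an $N$-filter for it, and $\varepsilon,\delta\in(0,1)$. **Output:** A weighted subfamily $(\mathcal S,v)$.
>
> 1. Put $X:=\mathcal L$, $M:=\lceil8\ln(6n/\delta)\rceil$, $K:=(44nm)^{(d+1)k}$, and $\kappa:=3\alpha^{2r}\varepsilon^{-2}\ln(6K/\delta)$.
> 2. While $|X|>8N$, run a round:
>    - Repeat $M$ times: shuffle $X$ uniformly, cut it into blocks of size $8N$ (the last may be smaller), and filter each block. Give one vote to each returned set.
>    - Put $s(L):=32N/|X|$ for every $L\in X$ with fewer than $M/2$ votes in this round. Then remove these sets from $X$.
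> 3. Put $s(L):=1$ for every remaining $L\in X$.
> 4. Include each $L\in\mathcal L$ in $\mathcal S$ independently with probability $\pi(L):=\min\{1,\kappa s(L)\}$, and with weight $v(L):=1/\pi(L)$.

**Lemma 4.1.** *Algorithm 3 runs in $nd\log(n/\delta)N^{O(1)}$ time. With probability at least $1-\delta$, it returns an $\varepsilon$-coreset of size*
$$O\!\left(\frac{N\log n}{\varepsilon^2}\Big(dk\log(nm)+\log\frac1\delta\Big)\right).\tag{2}$$

Substituting the filters of Lemmas 3.3–3.5 gives the corrected theorem.

**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1)$, and let $\operatorname{lip}$ be as in Definition 2.1. In each of the following cases, an $\varepsilon$-coreset of size (2) can be computed with probability at least $1-\delta$ in $nd\log(n/\delta)N^{O(1)}$ time.*

*(i) Any $n$ lines in $\mathbb R^d$, with $N=k2^k+1$.*

*(ii) Any $(n,m)$-set of lines with a given bound $\Lambda$ on its scales, with $N=(4k\Lambda)^{2mk}$.*

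*(iii) Any $n$ colored $m$-tuples of points in $\mathbb R^d$, with $N=(k+1)m^k$.*

## 5 Conclusion and Future Work

For $d\ge2$, polylogarithmic coresets exist for all line-sets inputs exactly when $m=1$. For larger $m$ they exist whenever the number of angular scales is polylogarithmic. For fixed $m\ge2$ and $k$, our results place the best exponent of $\Lambda$ between $1$ and $2mk$. We have not determined its value.

## References

[1] P. K. Agarwal, C. M. Procopiuc, K. R. Varadarajan. Approximation algorithms for a $k$-line center. *Algorithmica* 42, 2005.

[2] J. Brakensiek, V. Guruswami. Redundancy is all you need. *STOC*, 2025. arXiv:2411.03451.

[3] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering with missing values. *NeurIPS*, 2021. arXiv:2106.16112.

[4] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

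[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[6] M. Edwards, K. Varadarajan. No coreset, no cry: II. *FSTTCS*, 2005.

[7] D. Feldman, L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. *SODA*, 2012.

[8] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[9] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[10] S. Har-Peled. No coreset, no cry. *FSTTCS*, 2004.

[11] I. Jubran, M. Tukan, A. Maalouf, D. Feldman. Sets clustering. *ICML*, 2020. arXiv:2003.04135.

[12] S. Lotan, E. E. Sanches Shayda, D. Feldman. Coreset for line-sets clustering. *NeurIPS*, 2022.

[13] Y. Marom, D. Feldman. $k$-means clustering of lines for big data. *NeurIPS*, 2019. Lemma numbers refer to arXiv:1903.06904.

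[14] K. Varadarajan, X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

[15] K. Varadarajan, X. Xiao. On the sensitivity of shape fitting problems. *FSTTCS*, 2012. arXiv:1209.4893.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

# A Sensitivity Coresets

The only external results we use are the following.

**Hoeffding's inequality.** If $M$ independent trials each succeed with probability at least $3/4$, then fewer than $M/2$ succeed with probability at most $e^{-M/8}$.

**Bernstein's inequality.** Let $Z$ be a sum of independent variables with values in $[0,W]$, and let $H\ge\mathbb EZ$. For $\xi\in(0,1]$,
$$\Pr\big[|Z-\mathbb EZ|>\xi H\big]\le2e^{-\xi^2H/(3W)}.$$

**Sign patterns** ([16], in the form given in [8]). For $t\ge w$, any $t$ real polynomials of degree at most $D$ in $w$ variables realize at most $(8eDt/w)^w$ sign vectors in $\{-,0,+\}^t$. Hence $t$ quadratics realize at most $(44t)^w$. The latter bound is trivial for $t<w$.

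*Proof of Lemma 4.1.*

**Size and running time.** One shuffle creates at most $|X|/(4N)$ blocks, and so casts at most $|X|/4$ votes. Hence at most $|X|/2$ sets survive a round, and the sizes $|X|$ over all rounds sum to at most $2n$. This gives the running time.

Each round assigns total score at most $32N$, and Step 3 assigns at most $8N$. There are at most $\log_2n-1$ rounds, so
$$\sum_Ls(L)\le T:=32N\log_2n.$$
Bernstein's inequality with $W=\xi=1$ and $H=\kappa T$ gives $|\mathcal S|\le2\kappa T$, except with probability at most $\delta/3$. This is (2).

**The scores.** Define the *rank* of $L$ by
$$h(L):=\min_C\big|\{L'\in\mathcal L:\alpha\operatorname{dist}(L',C)\ge\operatorname{dist}(L,C)\}\big|\ \ge1 .$$
We claim that, except with probability at most $\delta/3$,
$$s(L)\ge1/h(L)\quad\text{for every }L\in\mathcal L.\tag{3}$$

Condition on the family $X$ at the start of a round. A set $L\in X$ can violate (3) in this round only if $h(L)<|X|/(32N)$. Fix such an $L$ and a query that attains its rank. Call the other sets counted in $h(L)$ its *rivals*.

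A given rival shares a block with $L$ with probability at most $(8N-1)/(|X|-1)\le8N/|X|$. So with probability at least $3/4$ no rival does. In that case $L$ is isolated in its block and receives a vote. By Hoeffding's inequality, $L$ leaves in this round with probability at most $e^{-M/8}\le\delta/(6n)$. Summing over the at most $2n$ pairs of a round and a member of $X$ proves the claim.

From now on, fix scores that satisfy (3), and put $v(L):=0$ for $L\notin\mathcal S$.

**Counting far sets.** A *range* is a nonempty family of the form
$$F=\{L\in\mathcal L:\operatorname{dist}(L,C)\ge\tau\},$$
where $C$ is a query and $\tau\ge0$. For a single center $c$, this family is determined by the signs of the $nm$ quadratics $\operatorname{dist}^2(\ell,c)-\tau^2$ in the $d+1$ variables $(c,\tau)$. This leaves at most $(44nm)^{d+1}$ possibilities. For a colored center there are at most $m(44n)^{d+1}$, which is no larger. Every range is an intersection of $k$ single-center ranges, so there are at most $K$ ranges.

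Put $\xi:=\varepsilon/\alpha^r$ and $H(F):=\max\{|F|,\max_{L\in F}h(L)\}$. Each $v(L)$ has mean $1$, and it is constant if $\pi(L)=1$. Every other $L\in F$ has
$$v(L)\le\frac1{\kappa s(L)}\le\frac{H(F)}{\kappa}$$
by (3). Apply Bernstein's inequality to these sets, and take a union bound over the ranges. Except with probability at most $2Ke^{-\xi^2\kappa/3}=\delta/3$,
$$\Big|\sum_{L\in F}v(L)-|F|\Big|\le\xi H(F)\quad\text{for every range }F.\tag{4}$$

**From counts to costs.** Assume (4). Fix a query $C$ and write $x_L:=\operatorname{dist}(L,C)$. For $y\ge0$, let
$$F_y:=\{L:\operatorname{lip}(x_L)>y\},\qquad G_y:=\{L:\operatorname{lip}(\alpha x_L)>y\}.$$
Since $\operatorname{lip}$ is non-decreasing, $F_y$ is either empty or a range, and $F_y\subseteq G_y$. If $L\in F_y$, then every $L'$ with $\alpha x_{L'}\ge x_L$ lies in $G_y$, so $h(L)\le|G_y|$. Thus $H(F_y)\le|G_y|$ whenever $F_y$ is nonempty. By (4),
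$$
\begin{aligned}
\Big|\sum_L(v(L)-1)\operatorname{lip}(x_L)\Big|
&=\Big|\int_0^\infty\sum_{L\in F_y}(v(L)-1)\,dy\Big|
\le\xi\int_0^\infty|G_y|\,dy\\
&=\xi\sum_L\operatorname{lip}(\alpha x_L)\le\varepsilon\sum_L\operatorname{lip}(x_L).
\end{aligned}
$$
The three failure probabilities sum to at most $\delta$. $\square$

# B Algorithms Correctness

*Proof of Lemma 2.3.* Let $q:=q(a,b)$, and let $u$ be a unit vector along $a$. For any line $g$, let $\Pi$ be the projection orthogonal to its direction, and let $g_0\in g$. Then
$$\operatorname{dist}(g,q+tu)=\|\Pi(q-g_0)+t\,\Pi u\|,\qquad\|\Pi u\|=\sigma(a,g).$$
So this function of $t$ is $\sigma(a,g)$-Lipschitz. For $g=b$, its square is a quadratic with leading coefficient $\sigma(a,b)^2$ that is minimized at $t=0$. Hence $\operatorname{dist}(b,q+tu)\ge|t|\,\sigma(a,b)$.

Now let $q+tu$ be the point of $a$ nearest to $c$. It is within $R$ of $c$, and therefore within $2R$ of $b$. Thus
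$$|t|\,\sigma(a,\ell)\le2|t|\,\sigma(a,b)\le4R.$$
Moving from $c$ to $q+tu$ changes the distance to $\ell$ by at most $R$. Moving on to $q$ changes it by at most $4R$. $\square$

## B.1 Correctness of Algorithm 1

*Proof of Lemma 3.3.* In Step 2, the sets $Y(x)$ and $Y(x')$ cover $Y_i$. Indeed, $x'\in Y(x)$, $x\in Y(x')$, and the triangle inequality for $\sigma$ handles the other lines. So $|Y_i|>2^{k-i}$ for $0\le i\le k+1$, and all steps are well defined. The running time is $d|X|^{O(1)}$.

The deleted line $\ell$ differs from $x_0,\dots,x_k$. For $i<j$ we have $\ell\in Y_i$ and $x_j\in Y_{i+1}$, so
$$\sigma(x_i,\ell)\le\Delta_i\le2\sigma(x_i,x_j).\tag{5}$$

An isolated line stays isolated when other lines are deleted. It therefore suffices to show that $\ell$ is not isolated in the current $X$. Fix a query $C$, and let $R$ be the largest distance from a line of $X\setminus\{\ell\}$ to $C$.

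We first show that $\rho\le6R$. Since $|X\setminus\{\ell\}|>k2^k$, some center is within $R$ of at least $2^k+1$ lines. Let $a$ be one of them, and let $b$ maximize $\sigma(a,b)$ among them. By Lemma 2.3, all these lines are within $6R$ of $q(a,b)$, which is a candidate in Step 1.

Next, two of the $k+1$ lines $x_0,\dots,x_k$ are within $R$ of the same center $c\in C$. Call them $x_i,x_j$ with $i<j$. Both are also within $\rho$ of $p$, and so is $\ell$. By (5), Lemma 2.3 applies to $(x_i,x_j,\ell)$ both with $(c,R)$ and with $(p,\rho)$. Hence
$$\operatorname{dist}(\ell,c)\le\operatorname{dist}(\ell,q(x_i,x_j))+5R\le\operatorname{dist}(\ell,p)+5\rho+5R\le6\rho+5R\le41R.\qquad\square$$

## B.2 Correctness of Algorithm 2

*Proof of Lemma 3.4.*

**Size and running time.** Let $\mu:=\min\{m,\Lambda\}$, and follow a path in the recursion tree. Each index $j$ is opened at most once. Afterwards $a_j$ is fixed, and all remaining sets have the same profile with respect to $a_j$. This profile has at most $\mu$ elements. Each update of $j$ raises $\operatorname{sc}(a_j,b_j)$ to a strictly larger value in the profile. So the path has at most $k(\mu+1)\le2mk$ edges.

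An edge is specified by one of $mk$ pairs $(j,\ell)$. Each of the at most $k$ opening edges also needs one of at most $\Lambda^m$ profiles. The number of calls is therefore at most
$$(2mk+1)\,(mk)^{k(\mu+1)}\Lambda^{mk}.$$
We have $2mk+1\le4^{mk}$, $m\le2^m$, $k^{\mu+1}\le k^{2m}$, and $m^\mu=\mu^\mu(m/\mu)^\mu\le(2\Lambda)^m$. So there are at most $(4k\Lambda)^{2mk}$ calls. Each picks one set and takes $d(mk|X|)^{O(1)}$ time.

**Isolated sets are returned.** Let $S$ be the output. Fix a query $C=\{c_1,\dots,c_k\}$, with repetitions if needed, and put $R:=\max_{L\in S}\operatorname{dist}(L,C)$. We show that every $L_0\in X$ has $\operatorname{dist}(L_0,C)\le11R$. It follows that no set outside $S$ is isolated.

Call a node of the tree *consistent* if its family contains $L_0$, and both $a_j$ and $b_j$ are within $R$ of $c_j$ whenever $A(j)$ is defined. The root is consistent. Take a deepest consistent node. There, every resolved pair $(j,\ell)$ has $\sigma(a_j,\ell)\le2\sigma(a_j,b_j)$, so Lemma 2.3 gives
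$$|\operatorname{dist}(\ell,c_j)-\operatorname{dist}(\ell,q(a_j,b_j))|\le5R.\tag{6}$$

The set $L^*$ picked at this node belongs to $S$. Hence some $\ell\in L^*$ is within $R$ of some $c_j$. The pair $(j,\ell)$ is resolved, since otherwise Step 4 would create a consistent child. By (6), $e(L^*)\le6R$, and by the choice of $L^*$ also $e(L_0)\le6R$. Applying (6) to the resolved pair that attains $e(L_0)$ gives $\operatorname{dist}(L_0,C)\le11R$. $\square$

## B.3 The filter for colored sets

*Proof of Lemma 3.5.* We recurse on a list $A$ of colored points, initially empty. A call picks a tuple $P\in X$ that maximizes $\operatorname{dist}(P,A)$, or any tuple if $A$ is empty. If $A$ has fewer than $k$ entries, the call recurses once for each $t\in[m]$, with $(p_t,t)$ appended to $A$. There are at most $(k+1)m^k$ calls, each taking $O(kd|X|+m)$ time. The filter returns the picked tuples.

Fix a query $C$, and let $R$ be the largest distance from a picked tuple to $C$. Follow a path that always appends a point within $R$ of a center of the same color. Two of the $k+1$ tuples picked along this path are served by the same center. When the later one is picked, its distance to $A$ is at most $2R$. By maximality, every tuple of $X$ is then within $2R$ of $A$, and hence within $3R$ of $C$. So no unpicked tuple is isolated. $\square$
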